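\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\emb}{\mathsf{emb}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\pad}{\mathsf{pad}}
\newcommand{\Run}{\mathsf{Run}}

\title{A Simple Proof of\\ Efficient Turing Machine Simulation with Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wang proved that a constant bit-size Transformer with head-layer product $K$ and context window $s(n)+1$ can simulate a $k$-tape Turing machine of time $t(n)$ and space $s(n)$ in $O(t(n)\cdot s(n)^{6k/K})$ chain-of-thought steps. We give a short, self-contained proof of this theorem. The original argument maintains stacks in a hierarchy of queues and buffers. We replace that data structure by one recursive procedure: pass each tape through a shorter queue, pause while the head is inside it, and recurse. The correctness of the procedure comes down to a one-line calculation on words. As a by-product, the exponent $6k/K$ drops to $1/(K-1)$ for all $K\geq 2$.
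\end{abstract}

\section{Introduction}\label{sec:intro}

A Transformer that may write a chain of thought (CoT) can carry out any computation of a Turing machine (TM) \citep{perez,ashish}. \citet{constant} showed that this holds even at \emph{constant bit-size}, where neither the number of parameters nor their precision grows with the input. For a machine of space $s(n)$, their Transformer uses a context window of length $O(s(n))$ and spends $O(s(n))$ CoT steps on each TM step. \citet{efficient} then lowered this slowdown to $O(s(n)^{6k/K})$. Here $k$ is the number of tapes, and $K$ is the \emph{head-layer product}, that is, the number of heads per layer times the number of layers. Table~\ref{tab:compare} lists these bounds.

The hard part of the second result is a simulation of tapes by queues that are never allowed to stop. Each tape is split into two stacks, and each stack is spread over several levels, with two half queues and a buffer queue per level. Two different cascading procedures handle overflow and underflow. Correctness rests on a five-part invariant, and the time bound on an amortization argument. We know of no other proof; the recent extension to looped Transformers by \citet{looped} cites this simulation and builds on it.

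\begin{table}[t]
\centering
\caption{Constant bit-size Transformers for a $k$-tape TM with time $t=t(n)$ and space $s=s(n)$.}
\label{tab:compare}
\medskip
\begin{tabular}{lccc}
\toprule
\textbf{Source} & \textbf{Head-layer product} & \textbf{Window} & \textbf{Total CoT}\\
\midrule
\citet{constant} & $1$ & $O(s)$ & $O(t\cdot s)$\\
\citet{efficient} & $K$ & $s+1$ & $O(t\cdot s^{6k/K})$\\
\textbf{Theorem~\ref{thm:main}} & $K\geq 2$ & $s+1$ & $O(t\cdot s^{1/(K-1)})$\\
\textbf{Remark~\ref{rem:geometric}} & $K$ & $O(s)$ & $O(t\cdot s^{1/K})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contribution}

We give a proof that needs no stacks, no buffers and no rebalancing, and that relies on no earlier simulation theorem. It yields the following statement.

\begin{theorem}\label{thm:main}
Let $K\geq 1$ and $m=\max\{1,K-1\}$. For every $(t(n),s(n))$-bounded $k$-tape TM $M$, there is a constant bit-size Transformer with head-layer product $K$ and context window length $s(n)+1$ that simulates $M$ in $O(t(n)\cdot s(n)^{1/m})$ CoT steps, that is, $O(s(n)^{1/m})$ CoT steps per TM step.
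\end{theorem}

Since $1/m\leq 2/K<6k/K$, this contains Theorem~1 of \citet{efficient}. The Transformer model is theirs. As in their theorem, the cost per TM step is an average over the run, and constants may depend on $M$ and $K$. Their sparse attention pattern is kept as well: each head looks back by one fixed distance, and apart from the head that reads the input, these distances form a geometric progression. The smaller exponent is only a by-product of letting queues of equal length share a head.

We follow Li and Wang in passing through synchronous multi-queue TMs. The main simplification is in the first of the two steps.

\paragraph{Step 1: From multi-tape TMs to multi-queue TMs.}
To perform $b^j$ steps, we do the following $b$ times: cut out the cells near each head, perform $b^{j-1}$ steps on them recursively, and paste them back. For $b=2$ this is a classical recursion (Section~\ref{sec:related}). Our observation is that on synchronous queues, cutting and pasting are the two parts of a single operation, namely passing the tape through a queue $b$ times shorter. Its only side effect is to rotate the tape by $1/b$ of a turn, so after $b$ rounds the tape is back in place (Theorem~\ref{thm:queue}). The running time follows from a plain recurrence.

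\paragraph{Step 2: From multi-queue TMs to Transformers.}
As in the original proof, a token records one step of the queue machine, and an attention head fetches the front of one queue (Theorem~\ref{thm:tf}). We shorten the verification in two ways. Heads copy whole one-hot tokens. Also, the Transformer pads its input before it starts, so it needs no parity bits to detect positions that precede the prompt.

\subsection{Other related works}\label{sec:related}

\paragraph{Sources of the technique.}
Keeping cells near the head in storage levels of geometrically growing size goes back to \citet{hs} and \citet{pf}. The cut-and-paste recursion with $b=2$ is a known form of the Pippenger--Fischer simulation. See \citet[Section~3.2]{pushdown}, who follow an exposition that \citet{shalunov} attributes to Kouck\'y. Queues of geometrically growing size were used by \citet{huhne} to simulate tapes, in a model where a queue may stand still. Rotating loops that exchange symbols through switches also appear in work on bubble memories \citep{bubble}. What we add is the implementation of the recursion on synchronous queues. The construction in Step~2 is essentially that of \citet{efficient}. The generated padding comes from \citet{constant}, and the same padded token sequence and positional formula appear in \citet{looped}.

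\paragraph{Transformers with short contexts.}
A context proportional to the space bound can also be obtained by erasing or summarizing the CoT \citep{pencil,lowprecision}, or by a sliding window without positional encoding \citep{nope}. In these constructions the precision or the dimension grows with the input.

\section{Preliminaries}\label{sec:prelim}

We write $[K]=\{1,\ldots,K\}$, $\vec{e}_r$ for the $r$-th standard basis vector, and $\mathbf{1}[\cdot]$ for an indicator. The input is $x\in\{0,1\}^n$ with $n\geq 1$, and $\bot$ is the blank symbol. We abbreviate $t(n)$ and $s(n)$ to $t$ and $s$.

\subsection{Multi-tape Turing machines}

Each of the $k$ tapes has cells $0,1,2,\ldots$, and its head starts on cell $0$. The input occupies the first $n$ cells of tape $1$, and all other cells are blank. The machine is \emph{$(t(n),s(n))$-bounded} if, on inputs of length $n$, it halts within $t(n)$ steps and visits at most $s(n)$ cells. Like \citet{efficient}, we assume $t(n),s(n)\geq n$. We may assume that no head tries to move left from cell $0$, by marking that cell if necessary. A halting configuration is regarded as its own successor.

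The same transition function also acts on \emph{circular} tapes of any length. On such tapes, taking a step commutes with rotating a tape together with its head.

\subsection{Multi-queue Turing machines}

A \emph{synchronous $K$-queue TM} has a finite alphabet $\Sigma\supseteq\{0,1,\bot\}$, a finite state set $Q$, and a transition function $\delta:Q\times\Sigma^K\to Q\times\Sigma^K$. In one step it pops the front symbol of every queue, applies $\delta$, and appends one symbol to every queue. We call these steps \emph{ticks} and number them from $0$.

The queue lengths $\ell_1,\ldots,\ell_K\geq 1$ therefore never change. They may depend on $n$, whereas $\delta$ may not. At the start, queue $1$ (the \emph{input queue}) holds $x\bot^{\ell_1-n}$ from front to rear, and the other queues are blank. The start state $q_{start}$ is never re-entered.

\subsection{Transformer architecture}

We use the decoder-only model of \citet{efficient}, with vocabulary $\V$, dimension $d$, $L$ layers, and $H$ heads per layer. Given tokens $v_1,\ldots,v_i$, it computes $v_{i+1}$ as follows.

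\paragraph{Token embedding layer}
Position $j$ starts with the vector $\vec{h}_j=\emb(v_j)\in\R^d$.

\paragraph{Decoder layers}
A head has matrices $\vec{W}_Q,\vec{W}_K,\vec{W}_V\in\R^{(d/H)\times d}$. At position $i$, it gives each position $j$ of the context window the score
\[
\langle \vec{W}_K\vec{h}_j+\pos(i-j),\ \vec{W}_Q\vec{h}_i\rangle ,
\]
and returns $\vec{W}_V\vec{h}_j$ for the $j$ of highest score. This $j$ will always be unique. A window of length $w$ consists of the positions $\max\{1,i-w+1\},\ldots,i$. The layer adds to $\vec{h}_i$ an affine function of the $H$ head outputs. It then applies a feed-forward $\ReLU$ network to the result and adds that output as well.

\paragraph{Output layer}
The token $v_{i+1}$ is the $\arg\max$ of an affine function of the final $\vec{h}_i$.

\medskip
The \emph{bit-size} is the total number of bits in the learnable parameters. As in \citet{constant,efficient}, the relative positional encoding $\pos$ is not learnable, and it may depend on $n$, as may the window length. All learnable parameters are independent of $n$.

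Our simulations end by \emph{reporting} the halting configuration of $M$: the last states of the queue machine, and hence the last tokens of the Transformer, list this configuration cell by cell. Thus the output of $M$ is available under any of the usual conventions.

\section{Step I: Recursive simulation of multi-tape TMs by multi-queue TMs}\label{sec:step1}

\begin{theorem}\label{thm:queue}
Let $M$, $K$ and $m$ be as in Theorem~\ref{thm:main}. There is a synchronous $K$-queue TM $M'$ that simulates $M$ in $O(t\cdot s^{1/m})$ ticks. Its input queue has length $w=\min\{s,t\}+1$, and none of its queues is longer.
\end{theorem}

We want to move the cells around a head into a short queue, where they come round more often. The obstacle is that a queue runs in one direction only: when the head shows up, the cells on its left have already gone by. So we send the \emph{whole} tape through the short queue, and pause the transfer when the head is in the middle of it.

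\begin{proof}
Put $b=\lfloor w^{1/m}\rfloor\geq 1$ and $N_j=2^{m+1}b^j$ for $0\leq j\leq m$. Since $w<(b+1)^m\leq(2b)^m$, we have
\begin{equation}\label{eq:sizes}
N_j=bN_{j-1},\qquad b^j<N_j/2,\qquad b^m\leq w<N_m .
\end{equation}

\paragraph{Rings}
Queues of equal length can be stored as the tracks of one queue over a product alphabet. Give $M'$ the input queue and one queue of each length $b,b^2,\ldots,b^m$. For $K\geq2$ these are $K$ queues. For $K=1$ we have $b=w$, and the two queues merge into one. Now $c$ tracks of length $b^j$, each feeding the next, form a queue of length $cb^j$, and a queue of constant length fits in the finite control. So we may use any fixed number of queues of lengths $cb^j$, with $c$ constant and $0\leq j\leq m$.

Unless we say otherwise, a queue re-appends the symbol it pops. A queue of length $\ell$ is then a \emph{ring} of $\ell$ slots, in which tick $i$ \emph{exposes} slot $i\bmod\ell$ for reading and writing. The \emph{word} of a ring at tick $i$ is the content of the queue just before that tick. It lists the slots in cyclic order, starting from slot $i\bmod \ell$. The control can do three things with rings.
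\begin{itemize}[leftmargin=16pt]
\item \textbf{Swap.} Exchange the exposed symbols of two rings. In terms of queues, each one receives the symbol popped from the other.
\item \textbf{Time.} Put a pebble in a blank spare ring of length $\ell$. Until it is removed, it reappears exactly every $\ell$ ticks, and the control can start or stop swapping in that same tick.
\item \textbf{Count to $b$.} Use a blank spare ring of length $b$. One revolution suffices to put a pebble in one blank slot and see whether the ring is now full. One more revolution clears it.
\end{itemize}

\paragraph{The recursion}
Level $j$, for $0\leq j\leq m$, has rings $R_j^1,\ldots,R_j^k$ of length $N_j$, together with its own spare rings. We say that level $j$ \emph{holds a configuration} if each $R_j^e$ contains tape symbols of $M$, exactly one of which carries a head mark. With the state of $M$, which is kept in the control, this is a configuration of $M$ on circular tapes of length $N_j$.

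The procedure $\Run(0)$ performs one step of $M$ on level $0$. As $N_0$ is constant, it reads the rings into the control in one revolution and writes the next configuration in a second one. For $j\geq1$, the procedure $\Run(j)$ is Algorithm~\ref{alg:run}.

\begin{algorithm}[ht]
\caption{$\Run(j)$, for $1\leq j\leq m$}\label{alg:run}
\begin{algorithmic}[1]
\For{$b$ rounds}
  \For{$e=1,\ldots,k$}
    \State wait until $R_j^e$ exposes its head mark, and let $a_e$ be the tick $N_{j-1}/2$ ticks later;
    \State starting at tick $a_e$, swap $R_j^e$ and $R_{j-1}^e$ for $N_j$ ticks;\label{line:cut}
  \EndFor
  \State $\Run(j-1)$;\label{line:rec}
  \For{$e=1,\ldots,k$}
    \State starting at the next tick $\equiv a_e\pmod{N_j}$, swap $R_j^e$ and $R_{j-1}^e$ for $N_{j-1}$ ticks.\label{line:paste}
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

All durations are timed by pebbles. The residue of $a_e$ is remembered by a pebble placed at tick $a_e$ in a spare ring of length $N_j$, one ring for each $e$. Pebbles are removed after use. The recursion has constant depth $m$, so the program needs only a finite control, which does not depend on $n$.

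\begin{claim}\label{claim:run}
Suppose that level $j$ holds a configuration. Started at any tick, $\Run(j)$ advances this configuration by exactly $b^j$ steps, in place, and does not change the higher levels. It takes $T_j=O(b^{j+1})$ ticks.
\end{claim}

\begin{proof}[Proof of the claim]
We use induction on $j$. The case $j=0$ holds by definition. For $j\geq1$, consider one round and one tape $e$.

At tick $a_e$, let $Z$ be the word of $R_{j-1}^e$, and write the word of $R_j^e$ as $UV$ with $|V|=|Z|=N_{j-1}$. Then $V$ consists of the $N_{j-1}$ slots exposed most recently. By the choice of $a_e$, it has $N_{j-1}/2$ cells to the left of the head and $N_{j-1}/2-1$ cells to the right. By \eqref{eq:sizes}, both numbers are at least $b^{j-1}$. So the next $b^{j-1}$ steps of $M$ keep the head inside $V$, turn $V$ into some word $V'$, and leave $U$ unchanged. We check that the words of $(R_j^e,R_{j-1}^e)$ evolve as follows:
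\begin{equation}\label{eq:round}
(UV,\;Z)\ \xrightarrow{\ \text{line \ref{line:cut}}\ }\ (ZU,\;V)\ \xrightarrow{\ \text{line \ref{line:rec}}\ }\ (ZU,\;V')\ \xrightarrow{\ \text{line \ref{line:paste}}\ }\ (UV',\;Z).
\end{equation}
The first three pairs are read at ticks $\equiv a_e\pmod{N_j}$. Since $N_{j-1}$ divides $N_j$, each ring exposes the same slot at all such ticks.

In line~\ref{line:cut}, the short queue receives $UV$, so it emits $ZU$ and retains $V$. Once this is done for all tapes, level $j-1$ holds a configuration, and by induction line~\ref{line:rec} advances it in place by $b^{j-1}$ steps. No head crosses an end of its word $V$, so these are the same steps as on the long tapes; they produce $V'$ and the correct state of $M$. In line~\ref{line:paste}, the long queue emits $Z$ and receives $V'$. This proves \eqref{eq:round}.

The word $UV$ began at slot $a_e$, and the word $UV'$ begins at slot $a_e+N_{j-1}$, both modulo $N_j$. Hence a round advances the configuration by $b^{j-1}$ steps and rotates every tape by $N_{j-1}$ slots. Steps commute with rotations. So the $b$ rounds advance it by $b^j$ steps and rotate every tape by $bN_{j-1}=N_j$ slots, which is the identity.

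Outside its recursive call, a round takes $O(kN_j)=O(b^j)$ ticks. Thus $T_j\leq b\,(T_{j-1}+O(b^j))$, and $T_j=O(b^{j+1})$ because $j\leq m$ is bounded.
\end{proof}

\paragraph{The simulation}
Starting at tick $0$, the machine $M'$ copies the input queue to $R_m^1$ until it meets a blank, which exists because $w>n$. At tick $0$ it also puts a head mark in every $R_m^e$, and a pebble in a further spare ring of length $N_m$. Level $m$ now holds the initial configuration of $M$, with cell $p$ in slot $p$. The heads of $M$ stay in cells $0,\ldots,w-1$, and $w<N_m$, so the run on these circular tapes is the true run.

Next, $M'$ repeats $\Run(m)$ until the state of $M$ is halting. Finally, it waits for the pebble, reports the configuration during one revolution by copying the exposed symbols into its state, and halts. By Claim~\ref{claim:run} and $b^m\leq w\leq t+1$, the number of ticks is at most
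\[
O(N_m)+\lceil t/b^m\rceil\cdot O(b^{m+1})=O\big((t+b^m)\,b\big)=O(tb)=O(t\cdot s^{1/m}).\qedhere
\]
\end{proof}

\begin{remark}
In the simulation of \citet{efficient}, data move between levels when a level becomes full or empty. One must therefore track how full each level is, locate the block to be moved, line it up with its destination, and bound how often this happens. Here every call makes exactly $b$ recursive calls, and \eqref{eq:round} holds wherever the head is. None of these four questions arises.
\end{remark}

\section{Step II: Simulation of multi-queue TMs by Transformers}\label{sec:step2}

\begin{theorem}\label{thm:tf}
Let $M'$ be a synchronous $K$-queue TM whose input queue has length $w>n$ and whose other queues are no longer, and let $HL=K$. There is a constant bit-size Transformer with $L$ layers of $H$ heads that behaves as follows for any window length at least $w$. On the prompt $x$ it generates $w-n$ padding tokens, and then one token for each tick of $M'$, recording the new state and the appended symbols.
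\end{theorem}

The front of queue $r$ is the symbol that was appended $\ell_r$ ticks earlier. One head can fetch it from a fixed distance, and a feed-forward network can look up $\delta$.

\begin{proof}
Let $\V=\{0,1\}\cup(Q\times\Sigma^K)$. For a token $v=(q,\sigma_1,\ldots,\sigma_K)$, put $v[r]=\sigma_r$. For a bit $v$, put $v[1]=v$ and $v[r]=\bot$ for $r>1$. Let $\pad=(q_{start},\bot,\ldots,\bot)$. The state $q_{start}$ occurs only at tick $0$, when $x_1\neq\bot$ is popped, so we may assume $\delta(\pad)=\pad$. Define $f:\V^{K+1}\to\V$ by
\[
f(u_0,u_1,\ldots,u_K)=
\begin{cases}
\pad, & \text{if $u_0$ is a bit};\\
\delta(q,u_1[1],\ldots,u_K[K]), & \text{if $u_0$ has state $q$}.
\end{cases}
\]
We build a Transformer that computes
\begin{equation}\label{eq:next}
v_{i+1}=f(v_i,v_{p_1},\ldots,v_{p_K}),\qquad\text{where }\ p_r=
\begin{cases}
i-\ell_r+1, & \text{if } i\geq\ell_r;\\
i, & \text{otherwise}.
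\end{cases}
\end{equation}

\paragraph{1. Token embedding layer}
Take $d=3K|\V|$, so that $d/H\geq|\V|\geq K$. In $\R^d$, reserve blocks $0,1,\ldots,K+1$, each with coordinates indexed by $\V$. The embedding writes the one-hot vector of the token in block $0$ and zeros elsewhere. No layer will change block $0$.

\paragraph{2. Relative positional encoding}
Let $\pos(\Delta)=\sum_{r=1}^K\big(2\cdot\mathbf{1}[\Delta=\ell_r-1]+\mathbf{1}[\Delta=0]\big)\,\vec{e}_r$.

\paragraph{3. Decoder layers}
Number the heads of all layers by $r\in[K]$. In head $r$, let $\vec{W}_K=0$, let $\vec{W}_Q\vec{h}$ be $\vec{e}_r$ times the sum of block $0$, and let $\vec{W}_V$ extract block $0$. The score of position $j$ is then the $r$-th coordinate of $\pos(i-j)$. Its unique maximum is at $j=p_r$, which lies in the window because $\ell_r\leq w$. The layer adds the output of this head to block $r$. After the last attention sublayer, blocks $0,1,\ldots,K$ thus hold the one-hot vectors of $v_i,v_{p_1},\ldots,v_{p_K}$.

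All feed-forward networks are zero except the last. For each $(u_0,\ldots,u_K)\in\V^{K+1}$, the last one has a hidden unit
\[
\ReLU\Big(\sum_{r=0}^K(\text{coordinate $u_r$ of block $r$})-K\Big).
\]
This unit equals $1$ if the blocks hold exactly this tuple, and $0$ otherwise. It is added to coordinate $f(u_0,\ldots,u_K)$ of block $K+1$.

\paragraph{4. Output layer}
The output is the $\arg\max$ of block $K+1$, which gives \eqref{eq:next}. The learnable parameters lie in $\{0,1,-K\}$ and do not depend on $n$, so the bit-size is constant.

\paragraph{Analysis}
The prompt is $v_1\cdots v_n=x$, so $v_{n+1}=\pad$. Suppose that $n<i<w$ and $v_{n+1}=\cdots=v_i=\pad$. Then $p_1=i$, so $v_{p_1}[1]=\bot$. Moreover, every token so far has $v[r]=\bot$ for $r>1$. Hence $v_{i+1}=\delta(\pad)=\pad$. It follows that $v_{n+1}=\cdots=v_w=\pad$.

We now show for $i\geq w$ that, after $i-w$ ticks, $M'$ is in the state of $v_i$ and each queue $r$ holds
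\[
v_{i-\ell_r+1}[r]\ \cdots\ v_i[r].
\]
For $i=w$ this is the initial configuration. If it holds for $i$, then $v_{p_r}[r]$ is the front of queue $r$. By \eqref{eq:next}, $v_{i+1}$ consists of the next state and the symbols appended in the next tick, so it holds for $i+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:tf} to the machine of Theorem~\ref{thm:queue}. Since $n<w\leq s+1$, a window of length $s+1$ suffices. Since $w-n\leq t$, the CoT has length $(w-n)+O(t\cdot s^{1/m})=O(t\cdot s^{1/m})$.
\end{proof}

\begin{remark}\label{rem:geometric}
Measured from the token being generated, the heads look back by $b,b^2,\ldots,b^m$ and $w$. If a window of length $O(s)$ is acceptable, the last distance is not needed. Take $m=K$, and replace $w$ by $\lceil w^{1/K}\rceil^K\leq 2^Kw$. Then $w=b^K$, so the input queue becomes a track of the longest queue. We still have $w=O(\min\{s,t\})$, and the rest of the proof is unchanged. This gives $O(t\cdot s^{1/K})$ CoT steps with distances exactly $b,b^2,\ldots,b^K$.
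\end{remark}

\section{Conclusion and Future Directions}\label{sec:conclusion}

We have reproved the theorem of \citet{efficient}, with window $s(n)+1$ and a smaller exponent. The proof needs one recursion and one way of moving data between levels, and its core is the calculation~\eqref{eq:round}.

Two questions of Li and Wang are not addressed here: (i) whether the slowdown can be made constant, and (ii) whether the positional encoding can be chosen without knowing the space bound. We add a third: (iii) how small can the vocabulary and the feed-forward network be? Ours are constant in $n$, but they grow quickly with $K$ and $k$ because each token carries many tracks.

\end{document}
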